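\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Est}{\textsc{Estimate}}
\newcommand{\Search}{\textsc{Search}}

\title{Best Policy Identification in Markov Decision Processes\\ at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many queries to a generative model are needed to find, with probability $1-\delta$, the optimal policy of a discounted MDP with $S$ states and rewards in $[0,1]$. Al Marjani and Proutiere proved a lower bound of order $T^*\log(1/\delta)$. They also gave an algorithm that uses at most $4U\log(1/\delta)$ queries as $\delta\to0$, where $U/T^*$ is unbounded. We first approximate $T^*$ from both sides by a convex program. We then show that $T^*$ does not describe the problem at finite confidence: a further term of order $(S\log(1/\delta)\sum\Delta_{sa}^{-2})^{1/2}$ can be necessary, where the $\Delta_{sa}$ are the gaps. It can exceed $T^*\log(1/\delta)$ by a factor of nearly $\sqrt S$. Finally, we give a polynomial-time algorithm with a bound valid for every $\delta$. The leading term is $T^*\log(1/\delta)$ with a constant arbitrarily close to one, and the new term is matched up to logarithms.
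\end{abstract}

\section{INTRODUCTION}

In best policy identification, a learner queries the (state, action) pairs of an unknown Markov Decision Process (MDP) until it can name the optimal policy with error probability at most $\delta$. Write $L=\log(1/\delta)$. Al Marjani and Proutiere \cite{AP} showed that the expected number of queries $\EE[\tau]$ is at least about $T^*L$, where the characteristic time $T^*$ is the value of a non-convex program. They replaced $T^*$ by an explicit upper bound $U$, and proved that their algorithm KLB-TS satisfies
\[
\limsup_{\delta\to0}\EE[\tau]/L\le 4U .
\]
This leaves two questions. The ratio $U/T^*$ can grow with the number of states and with the inverse gaps, so how close to $T^*$ can an efficient algorithm get? And what is the sample complexity at a given $\delta$?

Let $H=1/(1-\gamma)$ be the effective horizon. Summing over the sub-optimal pairs $c$, with gaps $\Delta_c$, put
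\[
G_1=\sum_c\frac1{\Delta_c},\qquad G_2=\Big(\sum_c\frac1{\Delta_c^2}\Big)^{1/2}\le G_1 .
\]
Both are of first degree in the inverse gaps, whereas $U$ is of second degree. This paper makes three contributions.

1. We show that $T^*$ equals the value of a convex program, up to a factor $1+O(\eta)$ and an additive error $O(H^2G_1/\eta)$, for every MDP and every $\eta\in(0,1]$ (Theorem \ref{thm:two}).

2. We prove a second lower bound. For every list of small enough gaps, there is an MDP with these gaps and with $T^*=O(H^2G_1)$ that requires $\tilde\Omega(H^{3/2}G_2\sqrt{SL})$ queries, on average over relabellings of its states. If there are at most $S/2$ gaps, then $H^{3/2}$ becomes $H^2$ (Theorem \ref{thm:lb}).

3. Our main result (Theorem \ref{thm:main}) is a polynomial-time algorithm that satisfies, for every MDP with a unique optimal policy and every $\delta$,
\begin{align*}
\EE[\tau]\le{}&(1+O(\eta))\,T^*L+\tilde O_\eta\big(H^3G_1L+H^2G_2\sqrt{SL}\big)\\
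&+\tilde O_\eta\big(H^3T^*+H^6(G_1+\sqrt S\,G_2+S)\big).
\end{align*}
The hidden logarithms do not involve $\delta$.

For a fixed discount factor, and mean rewards bounded away from $1$, the bound becomes
\[
\tilde O\big(T^*L+G_2\sqrt{SL}+S\big).
\]
On the MDPs of Theorem \ref{thm:lb}, this is optimal up to logarithms for all $\delta\le1/20$ at once.

\section{RELATED WORK}

\emph{Asymptotic guarantees.} KLB-TS adapts Track-and-Stop \cite{GK} to MDPs. Later work removed factors of two from its stopping rule \cite{AGP,ASEK}, and studied related relaxations in other settings \cite{RP,HHZ}. These guarantees for discounted MDPs are expressed through relaxations of $T^*$. For finite-horizon episodic MDPs, Kone and Jamieson \cite{KJ} give an efficient posterior-sampling method with asymptotic optimality guarantees.

Our convex program is not new. It is the generative-model form of the Q-OCBA criterion, which Zhu, Dong and Lam \cite{ZDL} derived from a central limit theorem. The closest precedent for comparing such a program with $T^*$ is by Abouei et al.\ \cite{ASEK}. In a one-step model, they give a variance-based relaxation that becomes tight on hard Gaussian instances. Theorem \ref{thm:two} covers all discounted MDPs and needs no lower bound on variances or transition probabilities.

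\emph{Finite confidence.} BESPOKE \cite{ZKB} has a non-asymptotic gap-dependent guarantee. It is not expressed through $T^*$, and it includes order $SH^2L$ initial queries per pair. In bandits, lower bounds averaged over relabellings reveal costs that $T^*$ misses \cite{SJR,AKG}. For best-arm identification the discrepancy is only logarithmic. We show that it is polynomial in MDPs.

\emph{Borrowed techniques.} We use a doubly robust estimator \cite{JL} whose two nuisance estimates come from separate samples, as in \cite{NR}. We also use the separation of search and verification \cite{Kar}, the law of total variance \cite{AMK}, and a leave-one-out argument in the spirit of \cite{AKY}. One step of Lemma \ref{lem:exp} is the logarithmic minorization familiar from EM policy search \cite{DH}. Our lower bound adapts the correlated sign perturbations of \cite{RTLV} to adaptive sampling.

\section{PRELIMINARIES AND NOTATION}

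\subsection{Discounted MDPs}

An MDP $\phi$ has $S$ states, a finite action set at each state, and a discount factor $\gamma\in(0,1)$. Let $\X$ be the set of (state, action) pairs, and let $K=|\X|-S\ge1$. A query of $x\in\X$ returns a reward $R\in[0,1]$ with mean $r(x)$ and, independently, a next state $s'\sim p(x)$. Their joint law is $\phi_x$. Reward laws on $[0,1]$ are arbitrary.\footnote{In \cite{AP} they have densities with respect to a fixed measure. Theorems \ref{thm:two}, \ref{thm:pc} and \ref{thm:main} also hold under that restriction, because the alternatives built in the proof of Theorem \ref{thm:two} have densities with respect to $\phi$.}

A deterministic policy $\pi$ has value functions $V^\pi,Q^\pi$ and advantage $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. We write $(s,a)\in\pi$ if $a=\pi(s)$.

\medskip\noindent{\bf Assumption 1.} As in \cite{AP}, $\phi$ has a unique optimal policy $\pi^\star$.
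\medskip

Its value is $V^\star$. The gaps are $\Delta_x=-A^{\pi^\star}(x)\in[0,H]$, and $\Delta_{\min}=\min_{c\notin\pi^\star}\Delta_c>0$.

\subsection{Best-policy identification}

An algorithm queries pairs adaptively, stops after $\tau$ queries, and outputs a policy. It is \emph{$\delta$-PC} if, on every MDP satisfying Assumption 1, it stops almost surely and errs with probability at most $\delta$.

Let $\Alt(\phi)$ be the set of MDPs in which $\pi^\star$ is not optimal. By \cite[Lemma 2]{AP}, $\psi\in\Alt(\phi)$ if and only if $A^{\pi^\star}_\psi(c)>0$ for some $c\notin\pi^\star$. An \emph{allocation} is a vector $n\in[0,\infty)^{\X}$, and $|n|$ is the sum of its entries. The characteristic time is
\begin{equation}\label{eq:Tstar}
T^*=\inf\Big\{|n|:\ \sum_xn_x\KL(\phi_x\|\psi_x)\ge1\ \text{ for all }\psi\in\Alt(\phi)\Big\}.
\end{equation}
By \cite[Proposition 1]{AP}, every $\delta$-PC algorithm has $\EE[\tau]\ge T^*(1-2\delta)\log\frac{1-\delta}{\delta}$. This is at least $T^*L/2$ when $\delta\le1/20$.

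\subsection{Additional notation}

The letter $C$ denotes universal constants that may change from line to line. Products and squares of vectors are entrywise. For an allocation $n$, let $\|z\|_n^2=\sum_xz(x)^2/n_x$. We use the conventions $0/0=0\cdot\infty=0$.

A \emph{rollout} of $\pi$ from $x$ starts at $X_0=x$. At step $t$ it queries $X_t$ and observes $(R_t,s'_t)$. It then continues to $X_{t+1}=(s'_t,\pi(s'_t))$ with probability $\gamma$, and otherwise ends. Its last index is $M$, so $\PP(M\ge t)=\gamma^t$. Let $d^\pi_x(y)$ be its expected number of visits to $y$, so that $|d_x^\pi|=H$. For $c=(s,a)\notin\pi$, put
\[
\bar c=(s,\pi(s)),\qquad \nu^\pi_c=d^\pi_c-d^\pi_{\bar c},\qquad D^\pi_c=d^\pi_c+d^\pi_{\bar c}.
\]
A function $v$ on states has Bellman residual $b^v(s,a)=r(s,a)+\gamma p(s,a)^\top v-v(s)$. Telescoping gives, for arbitrary real rewards and every $v$,
\begin{equation}\label{eq:shape}
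(d^\pi_{(s,a)})^\top b^v=Q^\pi(s,a)-v(s),\qquad (\nu^\pi_c)^\top b^v=A^\pi(c).
\end{equation}
Let $\sigma^\pi(x)$ be the standard deviation of $R+\gamma V^\pi(s')$ under $\phi_x$. For positive tolerances $w=(w_c)_{c\notin\pi}$, define the convex program
\[
T^\pi(w)=\min\big\{|n|:\ 2\|\nu^\pi_c\sigma^\pi\|_n^2\le w_c^2\ \text{ for all }c\notin\pi\big\},
\qquad T_\circ=T^{\pi^\star}(\Delta).
\]
We drop the superscript $\pi$ when it is clear.

\section{PROBLEM-SPECIFIC SAMPLE COMPLEXITY LOWER BOUNDS}

All proofs are in the appendix.

\subsection{Two-sided bound of $T^*$}

The program \eqref{eq:Tstar} is non-convex because values depend nonlinearly on transitions. The next lemma bounds the whole nonlinear part by the divergences that appear in \eqref{eq:Tstar}.

\begin{lemma}\label{lem:exp}
Let $\phi,\psi$ be MDPs, $\pi$ a policy, and $\epsilon(y)=(\EE_{\psi_y}-\EE_{\phi_y})[R+\gamma V^\pi_\phi(s')]$. With $d_x$ computed under $\phi$,
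\[
\big|Q^\pi_\psi(x)-Q^\pi_\phi(x)-d_x^\top\epsilon\big|\le H\sum_yd_x(y)\KL(\phi_y\|\psi_y).
\]
\end{lemma}

\begin{theorem}\label{thm:two}
For every $\eta\in(0,1]$,
\[
T^*\le(1+\eta)^2T_\circ+\frac{8H^2G_1}{\eta},\qquad
T_\circ\le(1+\eta)(1+3\eta)\Big(T^*+\frac{2H^2G_1}{\eta}\Big).
\]
\end{theorem}

The error term is itself controlled by $T^*$, unless the optimal policy earns almost the maximal reward forever. Let $\kappa=1-(1-\gamma)\max_sV^\star(s)$, and note that $\kappa\ge1-\max_xr(x)$.

\begin{corollary}\label{cor:kappa}
If $\kappa>0$, then $G_1\le2T^*/\kappa$ and $T^*\le4T_\circ+8H^2G_1\le CH^2T^*/\kappa$.
\end{corollary}

\subsection{A lower bound that $T^*$ misses}

\begin{theorem}\label{thm:lb}
Let $\gamma\ge1/2$ and $S\ge20$. Let $\Delta_1,\dots,\Delta_K\in(0,1/2]$ satisfy $G_2\ge2\cdot10^4K\sqrt S\log^2S$. Put $h=H$ if $K\le S/2$, and $h=1$ otherwise. There is a finite family $(\phi^\zeta)$ of $S$-state MDPs, identical up to a relabelling of the states, with the following properties.
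\begin{enumerate}
\item[(i)] Their gaps are $\Delta_1,\dots,\Delta_K$, and they have $\kappa=1/4$ and $T^*\le CH^2G_1$.
\item[(ii)] For every $\delta\le1/20$ and every $\delta$-PC algorithm, the average $\bar\tau$ of $\EE_{\phi^\zeta}[\tau]$ over $\zeta$ satisfies
\[
\bar\tau\ge\frac1C\sqrt{hH^3}\;G_2\sqrt{\frac{SL}{\log S}} .
\]
\end{enumerate}
\end{theorem}

For $K=1$ this gives $\bar\tau\ge C^{-1}T^*\sqrt{SL/\log S}$. So no algorithm, efficient or not, is always within a polylogarithmic factor of $T^*L$. In these MDPs all actions lead to the same distribution over many states, whose values differ slightly. The learner has to rule out that one action favours the better states, without knowing which states these are.

\section{ALGORITHM}

The algorithm, DR-SC (Doubly Robust Search-and-Certify), takes $\delta\in(0,1)$ and $\eta\in(0,1/8]$ as inputs. It finds a candidate policy at a cost that does not depend on $\delta$, and then certifies it with fresh queries. The universal constants $C_1,C_2,C_3\ge1$ are chosen large enough, in this order.

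\subsection{Sampling rule}

By \eqref{eq:shape}, an advantage is the inner product of $\nu_c$ with a Bellman residual $b^v$. We estimate $v$, $\nu_c$ and $b^v$ from separate samples.

\medskip\noindent{\bf Procedure} $\Est(\pi,w,\LL,\ell)$. The inputs satisfy $0<w_c\le H$ for $c\notin\pi$, and $\LL\ge\ell\ge1$. Put $W_1=\sum_c1/w_c$, $W_2=(\sum_cw_c^{-2})^{1/2}$, and
\[
N=\Big\lceil4H^4\ell+\frac{H^2W_2}{\eta}\sqrt{\frac{\LL\ell}{S}}\Big\rceil,\qquad
\beta^2=\frac{C_1H^2\ell}{N},\qquad
m_c=\Big\lceil C_2\Big(\frac{H^2\LL}{\eta w_c}+\frac{H\beta^2\LL}{\eta^2w_c^2}\Big)\Big\rceil .
\]
\begin{enumerate}
\item Query each $x\in\pi$ exactly $N$ times. Let $v\in[0,H]^S$ be the value of $\pi$ in the empirical model. The \emph{residual} of a later query at $(s,a)$ is $R+\gamma v(s')-v(s)$.
\item For each $c\notin\pi$, run $m_c$ rollouts from $c$ and $m_c$ from $\bar c$. Fail as soon as they need more than $C_1Hm_c$ queries. Let $\hat\nu_c$ and $\hat D_c$ be the difference and the sum of the two vectors of average visit counts.
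\item Query each pair $x$ exactly $k_x=N\mathbf 1\{x\in\pi\}+\sum_cm_c\hat D_c(x)$ times. Let $\hat b(x)$ and $\hat\sigma(x)^2$ be the mean and the unbiased sample variance of these residuals. Fail if $\sum_{x\in\pi}\hat D_c(x)\hat b(x)^2>\beta^2$ for some $c$.
\item Minimize $|\hat n|$, to within a factor $1+\eta$, subject to $2\LL\|\hat\nu_c\hat\sigma\|_{\hat n}^2\le w_c^2$ for all $c$. Query each $x$ exactly $n_x=k_x+\lceil\hat n_x\rceil$ times, and let $\bar b(x)$ be the mean of these residuals. Return $\hat A(c)=\hat\nu_c^\top\bar b$ for all $c\notin\pi$.
\end{enumerate}

The test in Step 3 allows $v$ to be accurate only with probability about $1-e^{-\ell}$, while the output is reliable with probability about $1-e^{-\LL}$. This is why the cost contains $\sqrt{S\LL}$ in place of $\sqrt S\,\LL$.

\begin{proposition}\label{prop:est}
Let $B=SH^4\ell+\eta^{-1}(H^3W_1\LL+H^2W_2\sqrt{S\LL\ell})$.
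\begin{enumerate}
\item[(a)] Fix $c\notin\pi$ and $u\in[1,\LL]$. The probability that the procedure does not fail and $|\hat A(c)-A^\pi(c)|>(1+\eta)w_c\sqrt{u/\LL}$ is at most $12e^{-u}$.
\item[(b)] With probability at least $1-C|\X|^2e^{-\ell}$, it does not fail and makes at most $(1+\eta)^3\LL\,T^\pi(w)+CB$ queries.
\item[(c)] It never makes more than $C(H^4W_2^2\LL+B)$ queries.
\end{enumerate}
\end{proposition}

The candidate comes from a cautious policy iteration whose tolerances follow the gaps.

\medskip\noindent{\bf Procedure} $\Search(\ell)$. Start from any $\pi$, with $\varepsilon=H$ and $g(x)=H$ for all $x$. Repeat the following steps.
\begin{enumerate}
\item Call $\Est(\pi,w,\ell,\ell)$ with $w_c=\eta g(c)/(40H)$, and fail if it fails. Set $\hat A(x)=w_x=0$ for $x\in\pi$.
\item If $2w_c\le-\eta\hat A(c)$ for all $c\notin\pi$, return $\pi$ and $\hat\Delta_c=-\hat A(c)$.
\item Otherwise set $\pi(s)\leftarrow\arg\max_a\{\hat A(s,a)-2w_{(s,a)}\}$ for all $s$ and $g(x)\leftarrow\min\{H,|\hat A(x)|+2\varepsilon\}$ for all $x$. Then set $\varepsilon\leftarrow(1-\frac1{2H})\varepsilon$.
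\end{enumerate}

\subsection{Stopping rule}

\noindent{\bf Algorithm DR-SC.} In round $i=1,2,\dots$, put $\ell_i=C_3\log(2^i|\X|H/\eta)$ and $L_i=L+\ell_i/\eta^2$.
\begin{enumerate}
\item Run $\Search(\ell_i)$, interrupting it if it needs more than $2^i$ queries. If it fails or is interrupted, go to the next round.
\item (Certification.) Given its output $(\pi,\hat\Delta)$, call $\Est(\pi,w,L_i,\ell_i)$ with $w_c=\min\{H,(1-3\eta)\hat\Delta_c\}$. If this call does not fail and
\[
\hat A(c)<-(1+\eta)w_c\quad\text{for all }c\notin\pi,
\]
then stop and output $\pi$.
\end{enumerate}

Each call of \Est{} solves one linear system and one second-order cone program. So the number of arithmetic operations per query is polynomial in $|\X|$ and $1/\eta$.

\begin{theorem}\label{thm:pc}
DR-SC is $\delta$-PC.
\end{theorem}

\section{SAMPLE COMPLEXITY ANALYSIS}

Define the two quantities, both independent of $\delta$,
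\[
\Lambda=\log\frac{|\X|H^2}{\eta\Delta_{\min}},\qquad \Gamma=H^3T^*+H^6(G_1+\sqrt S\,G_2+S).
\]

\begin{theorem}\label{thm:main}
For every MDP satisfying Assumption 1, every $\delta\in(0,1)$ and every $\eta\in(0,1/8]$, DR-SC satisfies
\[
\EE[\tau]\le(1+C\eta)\,T^*L+\frac C\eta\Big(H^3G_1L+H^2G_2\sqrt{S\Lambda L}\Big)+\frac{C\Lambda^2\Gamma}{\eta^3}.
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $\eta=1/8$, $\delta\le1/20$ and $\Psi=T^*L+G_2\sqrt{SL}+S$. If $\kappa>0$, DR-SC has $\EE[\tau]\le CH^6\kappa^{-1}\Lambda^2\Psi$. On each family of Theorem \ref{thm:lb}, every $\delta$-PC algorithm has $\bar\tau\ge\Psi/(C\sqrt{\log S})$.
\end{corollary}

The power of $H$ in the square-root term is also exact. On the families of Theorem \ref{thm:lb} with $K=1$, that term dominates Theorem \ref{thm:main} whenever $H^8\Lambda^3\le L\le S/H^2$. The optimal average sample complexity is then $\tilde\Theta(H^2\sqrt{SL}/\Delta_{\min})$.

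\medskip\noindent{\bf Comparison with KLB-TS.} As $\delta\to0$, the coefficient of $L$ in Theorem \ref{thm:main} is $(1+C\eta)T^*+CH^3G_1/\eta$. The definition of $U$ in \cite{AP} gives $U\ge4G_2^2+4SH^2/\Delta_{\min}^2$. Since $G_1\le\sqrt K\,G_2$,
\[
H^3G_1\le\tfrac18H^2\sqrt{K/S}\;\Delta_{\min}\,U .
\]
So our additive term is negligible next to $U$ once a single gap is much smaller than $H^{-2}\sqrt{S/K}$. For example, on the families with $K=1$, our coefficient is $O(H^3/\Delta_{\min})$, while $U\ge4SH^2/\Delta_{\min}^2$.

If $\sigma^{\pi^\star}(c)\ge\sigma_0>0$ at all sub-optimal pairs, then $T_\circ\ge2\sigma_0^2G_2^2$. By Theorem \ref{thm:two}, our coefficient is then at most $(1+C\eta+o(1))T^*$ as $\Delta_{\min}\to0$ with $K,H,\sigma_0,\eta$ fixed.

When all gaps are large and the horizon is long, our coefficient may exceed $4U$. Alternating the queries of DR-SC and KLB-TS, each run at level $\delta/2$, gives the better of the two asymptotic guarantees up to a factor of two.

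\section{CONCLUSION}

For a fixed discount factor and $\kappa$ bounded below, best policy identification costs $\tilde O(T^*L+G_2\sqrt{SL}+S)$ queries at every confidence level. This is achieved in polynomial time, and the middle term cannot be removed. We do not claim that the powers of $H$ in $H^3G_1L$ and in $\Gamma$ are optimal. Theorem \ref{thm:lb} concerns one family for each list of small gaps, and does not say that the middle term is necessary on every MDP. The constants are not optimized, and we report no experiments.

\appendix

\section{Two-sided bound of $T^*$}

\subsection{Proof of Lemma \ref{lem:exp}}

We may assume that the right-hand side is finite. Let $f_y$ be the density, with respect to $\phi_y$, of the absolutely continuous part of $\psi_y$. Let $\theta(y)=1-\EE_{\phi_y}f_y$ be the mass of the singular part. Then
\begin{equation}\label{eq:klid}
\EE_{\phi_y}[f_y-1-\log f_y]+\theta(y)=\KL(\phi_y\|\psi_y).
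\end{equation}
In a rollout from $x$, put $f_t=f_{X_t}(R_t,s'_t)$ and $G=HR_M\in[0,H]$. In either MDP, the mean of $G$ is $Q^\pi(x)$. Given $M\ge t$ and the observations up to step $t$, its mean under $\phi$ is $R_t+\gamma V^\pi_\phi(s'_t)\in[0,H]$. Splitting each $\psi_y$ into its two parts therefore gives
\[
d_x^\top\epsilon\le\EE_\phi\Big[G\sum_{t\le M}(f_t-1)\Big]+Hd_x^\top\theta .
\]
Since $G\ge0$ and $z-1\ge\log z$, we also have
\[
Q^\pi_\psi(x)-Q^\pi_\phi(x)\ge\EE_\phi\Big[G\Big(\prod_{t\le M}f_t-1\Big)\Big]\ge\EE_\phi\Big[G\sum_{t\le M}\log f_t\Big].
\]
Subtract the first inequality from the second. Using $G\le H$, $f_t-1-\log f_t\ge0$ and \eqref{eq:klid}, we obtain
\[
Q^\pi_\psi(x)-Q^\pi_\phi(x)-d_x^\top\epsilon\ge-H\sum_yd_x(y)\KL(\phi_y\|\psi_y).
\]
Replacing $R$ by $1-R$ in both MDPs changes the sign of the left-hand side and preserves the right-hand side. \qed

\subsection{Proof of Theorem \ref{thm:two}}

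Take $\pi=\pi^\star$ and $n^+=H\sum_cD_c/\Delta_c$, so that $|n^+|=2H^2G_1$. For an allocation $n$, a pair $c\notin\pi^\star$ and an MDP $\psi$, write
\[
a=\|\nu_c\sigma\|_n^2,\qquad \mu=H\max_x\frac{D_c(x)}{n_x},\qquad I=\sum_xn_x\KL(\phi_x\|\psi_x).
\]
Lemma \ref{lem:exp}, applied at $c$ and at $\bar c$, gives
\begin{equation}\label{eq:lin}
|A^{\pi^\star}_\psi(c)+\Delta_c-\nu_c^\top\epsilon|\le\mu I .
\end{equation}
We also use the following consequence of the logarithmic series. If $\EE Y=0$ and $|Y|\le z<1$, then
\begin{equation}\label{eq:log}
-\EE\log(1+Y)\le\frac{\EE Y^2}{2(1-z)} .
\end{equation}

\noindent{\bf First inequality.} Let $n^\circ$ attain $T_\circ$, and let $n=(1+\eta)^2n^\circ+4n^+/\eta$. For every $c$ we have $\sqrt{2a}\le\Delta_c/(1+\eta)$ and $\mu\le\eta\Delta_c/4$. Hence $\sqrt{2a}+2\mu\le\Delta_c$.

Suppose $I\le1$. For $0<\lambda<1/\mu$, put $Y_x=\lambda\nu_c(x)(R+\gamma V^\star(s')-Q^{\pi^\star}(x))/n_x$. It is centred under $\phi_x$, and $|Y_x|\le\lambda\mu$. The variational formula for the divergence gives
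\[
\KL(\phi_x\|\psi_x)\ge\EE_{\phi_x}\log(1-Y_x)-\log\EE_{\psi_x}(1-Y_x)\ge\EE_{\phi_x}\log(1-Y_x)+\EE_{\psi_x}Y_x .
\]
Multiply by $n_x/\lambda$, sum over $x$, and use \eqref{eq:log}:
\[
\nu_c^\top\epsilon\le\frac1\lambda+\frac{\lambda a}{2(1-\lambda\mu)} .
\]
The infimum over $\lambda$ is $\mu+\sqrt{2a}$. By \eqref{eq:lin}, $A^{\pi^\star}_\psi(c)\le0$ for all $c$, so $\psi\notin\Alt(\phi)$. Thus $n$ is feasible in \eqref{eq:Tstar}.

\medskip\noindent{\bf Second inequality.} Let $n^*$ be feasible in \eqref{eq:Tstar}, and let $n=n^*+n^+/\eta$. Then $n$ is feasible too, and $\mu\le\eta\Delta_c$. It suffices to prove $2a\le(1+\eta)(1+3\eta)\Delta_c^2$ for every $c$, since $(1+\eta)(1+3\eta)n$ is then feasible for $T_\circ$.

Suppose this fails for some $c$. Put $\lambda=(1+\eta)\Delta_c/a$, so that $\lambda\mu<2\eta/(1+3\eta)$. With $t_x=\lambda\nu_c(x)/n_x$, define $\psi$ by giving its reward and transition laws at $x$ the densities
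\[
1+t_x(R-r(x))\qquad\text{and}\qquad 1+t_x\gamma\big(V^\star(s')-p(x)^\top V^\star\big)
\]
with respect to those of $\phi$. Both densities are within $\lambda\mu$ of $1$. We get $\epsilon(x)=t_x\sigma(x)^2$, and so $\nu_c^\top\epsilon=\lambda a=(1+\eta)\Delta_c$. By \eqref{eq:log},
\[
I\le\frac{\lambda^2a}{2(1-\lambda\mu)}\le\frac{(1+\eta)(1+3\eta)\Delta_c^2}{2a}<1 .
\]
Now \eqref{eq:lin} gives $A^{\pi^\star}_\psi(c)>0$. This contradicts the feasibility of $n$. \qed

\subsection{Proof of Corollary \ref{cor:kappa}}

Change only the pair $c=(s,a)$. Mix its reward law with a point mass at $1$, and its transition law with a point mass at $s$, both with weight $\theta$. The divergence is at most $-2\log(1-\theta)\le2\theta/(1-\theta)$. The new advantage is at least $-(1-\theta)\Delta_c+\theta\kappa$, which is positive when $\theta/(1-\theta)>\Delta_c/\kappa$. So every feasible allocation in \eqref{eq:Tstar} has $n_c\ge\kappa/(2\Delta_c)$. Summing over $c$ gives the first claim. The second follows from Theorem \ref{thm:two} with $\eta=1$. \qed

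\section{Proof of Theorem \ref{thm:lb}}

The symbols $\alpha,\beta,m,N$ are local to this appendix. Put $\beta^2=1/(\sqrt{hH}\,G_2)\le1/4$.

\medskip\noindent{\bf The family.} There is a root with actions $0,1,\dots,K$, and every other state has a single action. There are two absorbing states $\top$ and $\bot$, and $2J$ \emph{leaves} $(j,e)$, where $1\le j\le J$ and $e=\pm1$. Rewards are deterministic. They equal $3/4$ at $\top$, $1/4$ at $\bot$, $1/2-\Delta_c$ for root action $c$ (with $\Delta_0=0$), and $1/2$ elsewhere.

Each root action $c$ has a \emph{gate}. This is a pair whose query \emph{exits} to a uniformly random leaf with probability $1/h$. If $h=1$, the gate is the root action itself. If $h=H$, the root action moves deterministically to a private state. The gate is the action of that state, and it stays there unless it exits.

Let $\zeta\in\{\pm1\}^J$. In $\phi^\zeta$, leaf $(j,e)$ stays where it is with probability $\gamma$, and otherwise \emph{exits}. An exit goes to $\top$ with probability $(1+\beta e\zeta_j)/2$, and otherwise to $\bot$. Take $J$ as large as possible, adding one isolated absorbing state if parity requires it. Then $S/8\le J\le S/2$. Changing $\zeta_j$ only swaps the names of two leaves.

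\medskip\noindent{\bf Proof of (i).} Let $\rho=\gamma/(1+\gamma)\in[1/3,1/2]$. The Bellman equation shows that leaf $(j,e)$ has value $H/2+\rho\beta e\zeta_jH/4$, and that the private states have value $H/2$. So action $0$ is optimal, the gaps are as prescribed, and $\kappa=1/4$.

All gates have the same exit law. Hence $\nu_c\sigma$ vanishes except at gates $c$ and $0$, where $|\nu_c|\le h$ and $\sigma^2\le\beta^2H^2/h$. Allocate $4h\beta^2H^2/\Delta_c^2$ to gate $c$, and the sum of these amounts to gate $0$. This shows $T_\circ\le8h\beta^2H^2G_2^2\le8H^2G_1$. Theorem \ref{thm:two} then gives $T^*\le CH^2G_1$.

\medskip\noindent{\bf Proof of (ii): the alternative.} Assume $\bar\tau<\infty$, and draw $\zeta$ uniformly. In expectation, the algorithm sees at most $\bar\tau/h$ gate exits and at most $\bar\tau/H$ leaf exits. The actions with $\Delta_c^{-2}\ge G_2^2/(2K)$ account for at least half of $G_2^2$. So for one of them, the expected number of exits at its gate is at most $2\bar\tau/(h\Delta_c^2G_2^2)$. Fix this $c$, and put
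\[
m=\frac{8\bar\tau}{h\Delta_c^2G_2^2},\qquad N=\frac{4\bar\tau}{H},\qquad
\alpha=\frac{100\Delta_c}{\beta H},\qquad \theta=\frac{\bar\tau}{\sqrt{hH^3}\,G_2}.
\]
Then
\begin{equation}\label{eq:scal}
m\alpha^2=8\cdot10^4\,\theta,\qquad N\beta^2=4\theta,\qquad
\alpha^2\le\frac{2\cdot10^4K}{G_2}\le\frac1{\sqrt S\log^2S}\le\frac14 .
\end{equation}
Obtain $\psi^\zeta$ from $\phi^\zeta$ by letting an exit of gate $c$ go to $(j,e)$ with probability $(1+\alpha e\zeta_j)/(2J)$. This raises the value of action $c$ by at least $\gamma\rho^2\alpha\beta H/4\ge\alpha\beta H/72>\Delta_c$. So $c$ is the unique optimal action in $\psi^\zeta$.

Reveal each query in two stages: first whether it is an exit, then the destination. Halt the algorithm just before it would see more than $m$ destinations from gate $c$, or more than $N$ from the leaves. Let $P_0$ and $P_1$ be the laws of the resulting transcript, including internal randomness, under $\phi^\zeta$ and $\psi^\zeta$ with $\zeta$ uniform.

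Let $E$ be the event that the algorithm stops without being halted and outputs action $0$. Markov's inequality gives $P_0(E)\ge1/2-\delta\ge0.45$, while $P_1(E)\le\delta$. By data processing,
\begin{equation}\label{eq:dp}
\KL(P_0\|P_1)\ge0.45L-\log2\ge L/5 .
\end{equation}

\noindent{\bf Proof of (ii): the divergence.} At a given time, let $y_j=\operatorname{artanh}(\beta)\sum eo$. The sum runs over past exits from the leaves $(j,e)$, $e=\pm1$, with $o=1$ for $\top$ and $o=-1$ for $\bot$. Let $z_j=\operatorname{artanh}(\alpha)\sum e$, summed over past exits of gate $c$ to the leaves $(j,e)$. The likelihood factorizes over $j$. So the posterior mean of $\zeta_j$ is $\tanh y_j$ under $P_0$, and $\tanh(y_j+z_j)$ under $P_1$.

In the chain rule for the divergence, only two kinds of observation contribute. A destination from gate $c$ contributes
\[
-\frac1{2J}\sum_j\log\big(1-\alpha^2\tanh^2(y_j+z_j)\big)\le\frac{2\alpha^2}{J}\sum_j(\tanh^2y_j+z_j^2).
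\]
A destination from leaf $(j,e)$ contributes at most the $\chi^2$-divergence of the two predictive laws, which is at most $\beta^2z_j^2/(1-\beta^2)\le2\beta^2z_j^2$. Let $Y$ and $Z$ be the suprema over time of $\sum_j\tanh^2y_j$ and of $\max_jz_j^2$. With $\EE_0$ the expectation under $P_0$,
\[
\KL(P_0\|P_1)\le\frac{2m\alpha^2}{J}\,\EE_0Y+2(m\alpha^2+N\beta^2)\,\EE_0Z .
\]
Under $P_0$, the vector $(\tanh y_j)_j$ is a martingale started at $0$. It moves at most $N$ times, each time in one coordinate and by at most $\operatorname{artanh}\beta\le2\beta$. Doob's inequality gives $\EE_0Y\le16N\beta^2$.

Under $P_0$, the destinations from gate $c$ are independent and uniform. So $z_j/\operatorname{artanh}\alpha$ is a symmetric random walk, observed for at most $m$ steps, whose steps lie in $\{-1,0,1\}$ and have variance $1/J$. By L\'evy's and Bernstein's inequalities, its maximal modulus exceeds $\sqrt{2mu/J}+u$ with probability at most $4e^{-u}$. A union bound over $j$ and integration over $u$ give
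\[
\EE_0Z\le C\alpha^2\Big(\frac{m\log J}{J}+\log^2J\Big).
\]
Combining these bounds with \eqref{eq:scal} and \eqref{eq:dp}, we get $L\le C(t^2+t)$ for $t=\theta\sqrt{(\log S)/S}$. Since $L\ge1$, this forces $t\ge\sqrt L/C$, which is (ii). \qed

\section{Analysis of the estimation procedure}

\subsection{Technical lemmas}

We use Bernstein's inequality in the following form \cite[Theorem 2.10]{BLM}. Suppose independent variables $Y_i$ satisfy $\sum_i\EE|Y_i|^j\le\frac{j!}2ab^{j-2}$ for all $j\ge2$. Then $|\sum_i(Y_i-\EE Y_i)|\le\sqrt{2au}+bu$ with probability at least $1-2e^{-u}$.

We also use \cite[Theorem 10]{MP}. Take $k\ge2$ i.i.d.\ variables in an interval of length $H$, with variance $\sigma^2$ and unbiased sample variance $\hat\sigma^2$. Then
\begin{equation}\label{eq:mp}
\PP\big(|\hat\sigma-\sigma|>H\sqrt{2u/(k-1)}\big)\le2e^{-u}.
\end{equation}

\begin{lemma}\label{lem:roll}
Let $d=d_x^\pi$, let $f:\X\to\mathbb R$, and let $F=\sum_{t\le M}f(X_t)$ in a rollout from $x$. Then $\EE F^2\le4Hd^\top f^2$. If $\hat d$ is the average visit count of $m$ independent rollouts, then with probability at least $1-2e^{-u}$,
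\begin{equation}\label{eq:add}
|(\hat d-d)^\top f|\le\sqrt{8Hu\,d^\top f^2/m}+H\|f\|_\infty u/m .
\end{equation}
If $f\ge0$, then on the same event
\begin{equation}\label{eq:mult}
\hat d^\top f\le2d^\top f+CH\|f\|_\infty u/m,\qquad d^\top f\le2\hat d^\top f+CH\|f\|_\infty u/m .
\end{equation}
\end{lemma}

\begin{proof}
Extend $(X_t)$ to an infinite chain independent of $M$, and put
\[
\mu_j=\sum_{t_1\le\dots\le t_j}\gamma^{t_j}\,\EE\prod_{i\le j}|f(X_{t_i})| .
\]
Then $\EE|F|^j\le j!\mu_j$ and $\mu_{j+1}\le H\|f\|_\infty\mu_j$. With $a_t=(\gamma^t\EE f(X_t)^2)^{1/2}$, two applications of Cauchy--Schwarz give
\[
\mu_2\le\sum_{t\le t'}\gamma^{(t'-t)/2}a_ta_{t'}\le\frac{\sum_ta_t^2}{1-\sqrt\gamma}\le2Hd^\top f^2 .
\]
This proves the moment bound, and Bernstein's inequality gives \eqref{eq:add}. For \eqref{eq:mult}, use $d^\top f^2\le\|f\|_\infty d^\top f$ and the AM--GM inequality.
\end{proof}

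\begin{lemma}\label{lem:tv}
We have $d_x^\top(\sigma^\pi)^2\le2H^2$. For any $v$, let $b_\pi$ equal $b^v$ on the pairs of $\pi$ and $0$ elsewhere, and let $\chi(y)=\Var_{s'\sim p(y)}[\gamma(V^\pi-v)(s')]$. Then $d_x^\top\chi\le4Hd_x^\top b_\pi^2$.
\end{lemma}

\begin{proof}
Consider the Doob martingale of $\sum_{t\le M}R_t$ that reveals observations and continuation decisions in turn. The increment due to observation $t$ has conditional variance $\sigma^\pi(X_t)^2$. Hence
\[
d_x^\top(\sigma^\pi)^2\le\Var\Big(\sum_{t\le M}R_t\Big)\le\EE(M+1)^2\le2H^2 .
\]
By \eqref{eq:shape}, $\pi$ has value $V^\pi-v$ under the deterministic rewards $b_\pi$. The same argument gives $d_x^\top\chi\le\Var(\sum_{t\le M}b_\pi(X_t))$, and Lemma \ref{lem:roll} bounds this variance.
\end{proof}

\subsection{Proof of Proposition \ref{prop:est}}

For the analysis, complete all rollouts even if Step 2 fails. Write $b=b^v$, and let $\sigma^v(x)$ be the standard deviation of a residual at $x$. Residuals at $x$ lie in an interval of length $H$, and $\|b\|_\infty\le H$. We fix $c$ and drop it from subscripts. Put
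\[
\xi=\sqrt{H\beta^2/m}+H^2\sqrt{\LL}/m .
\]
The choice of parameters gives
\begin{equation}\label{eq:par}
\sqrt{\LL}\,\xi\le2\eta w/\sqrt{C_2},\qquad m\ge H\LL,\qquad m\hat D(x)\le k_x\le n_x .
\end{equation}
Until we count queries, the constants $C$ do not depend on $C_1$ or $C_2$.

\medskip\noindent{\bf Proof of (a).} Condition on Step 1, with no assumption on the quality of $v$. The vectors $\hat\nu$ and $\nu$ agree outside $\pi$. So \eqref{eq:shape} gives
\begin{equation}\label{eq:dec}
\hat A(c)-A^\pi(c)=(\hat\nu-\nu)^\top b_\pi+\hat\nu^\top(\bar b-b).
\end{equation}

\emph{First term.} Condition on Step 2, and put $t_x=m\hat D(x)/H^2\le k_x/H^2$. Since $\hat b^2\ge b^2+2b(\hat b-b)$, Hoeffding's lemma gives
\[
\EE e^{-t_x\hat b(x)^2}\le\exp\Big(-t_xb(x)^2+\frac{t_x^2b(x)^2H^2}{2k_x}\Big)\le e^{-t_xb(x)^2/2}.
\]
Multiply over $x\in\pi$ and apply Markov's inequality. Outside an event of probability $e^{-\LL}$, passing the test of Step 3 implies $\hat D^\top b_\pi^2\le2\beta^2+2H^2\LL/m$.

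Now apply Lemma \ref{lem:roll} to both sets of rollouts. By \eqref{eq:mult} with $f=b_\pi^2$ at level $\LL$, we get $D^\top b_\pi^2\le4\beta^2+CH^3\LL/m$. By \eqref{eq:add} with $f=b_\pi$ at level $u$, we then get
\[
|(\hat\nu-\nu)^\top b_\pi|\le C\sqrt u\,\xi .
\]
The excluded events have total probability at most $9e^{-u}$.

\emph{Second term.} Condition on a Step 2 that did not fail. Put $a_x=(\hat D(x)/k_x)^2\le m^{-2}$. The vector $\hat D$ is supported on $c$ and the pairs of $\pi$, and $|\hat D|\le C_1H$. Hence $\sum_xa_x\le m^{-2}+C_1H/(mN)$.

The variables $Y_x=k_x(\hat\sigma(x)-\sigma^v(x))^2/H^2$ are independent. By \eqref{eq:mp}, $\PP(Y_x>4t)\le2e^{-t}$ for all $t>0$, so $\EE e^{Y_x/8}\le3$. Jensen's inequality gives $\EE e^{m^2a_xY_x/8}\le3^{m^2a_x}$. By Markov's inequality, with probability at least $1-e^{-\LL}$,
\begin{equation}\label{eq:sig}
\|\hat D(\hat\sigma-\sigma^v)\|_k^2=H^2\sum_xa_xY_x\le CH^2\Big(\sum_xa_x+\frac{\LL}{m^2}\Big)\le C\xi^2 .
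\end{equation}
With the constraint of Step 4, this yields $\|\hat\nu\sigma^v\|_n\le w/\sqrt{2\LL}+C\xi$.

Given Steps 1--3, the second term of \eqref{eq:dec} is a sum of independent centred variables. Each is bounded by $H/m$, and the total variance is $\|\hat\nu\sigma^v\|_n^2$. By Bernstein's inequality, its modulus is at most $w\sqrt{u/\LL}+C\sqrt u\,\xi$, except with probability $2e^{-u}$.

Adding the two terms and using \eqref{eq:par} proves (a), once $C_2$ is large enough.

\medskip\noindent{\bf Proof of (b).} Write $V=V^\pi$ and $\sigma=\sigma^\pi$. We use \eqref{eq:sig}, and we apply all other concentration bounds at level $\ell$. Over all $c$ and $x$ there are at most $C|\X|^2$ such bounds. We work on the event that they all hold.

\emph{Quality of $v$.} Let $(\hat r,\hat p)$ be the empirical model of Step 1. For $x\in\pi$, put $\epsilon(x)=r(x)-\hat r(x)+\gamma(p(x)-\hat p(x))^\top V$. By Bernstein's inequality, $\sigma\le H/2$ and $N\ge4H^4\ell$,
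\[
|\epsilon(x)|\le\sigma(x)\sqrt{2\ell/N}+H\ell/N\le1/H .
\]
The function $V-v$ is the value of the rewards $\epsilon$ in the empirical chain, so $\|V-v\|_\infty\le1$. Moreover,
\[
b(x)=\epsilon(x)-\gamma(p(x)-\hat p(x))^\top(V-v).
\]
Let $x=(s,\pi(s))$, and split the empirical chain at its first visit to $s$. This gives $V-v=f_1+(V-v)(s)f_2$. Here $f_1$ is the expected discounted sum of $\epsilon$ strictly before that visit, and $f_2$ is the expected discount factor at that visit. Both functions are independent of the samples at $x$, and both are bounded by $1$ on our event. Given the other samples, Hoeffding's inequality gives $|(p(x)-\hat p(x))^\top f_j|\le\|f_j\|_\infty\sqrt{2\ell/N}$ for $j=1,2$. This bounds $b(x)$.

Since $\sigma^v\le\sigma+1$ and $k_x\ge N$, Bernstein's inequality also bounds $\hat b(x)-b(x)$. Together,
\[
|b(x)|+|\hat b(x)|\le C(\sigma(x)+1)\sqrt{\ell/N}\qquad(x\in\pi).
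\]

\emph{No failure.} By Lemma \ref{lem:tv}, \eqref{eq:mult} and $m\ge H\ell$, we have $|\hat D|\le CH$ and $(D+\hat D)^\top\sigma^2\le CH^2$. So if $C_1$ is large enough, neither Step 2 nor Step 3 fails, and $D^\top b_\pi^2\le\beta^2$.

\emph{Cost of Step 4.} Apply \eqref{eq:add} to the indicator of each pair, and use $|\hat d(x)-d(x)|\le\hat d(x)+d(x)$. This gives $(\hat\nu-\nu)^2\le C(D+\hat D)H\ell/m$ entrywise. As $\hat\nu-\nu$ is supported on $\pi$, where $k_x\ge N$,
\[
\|(\hat\nu-\nu)\sigma\|_k^2\le CH^3\ell/(mN)\le C\xi^2 .
\]
Next, $(\sigma-\sigma^v)^2\le\chi\le1$, with $\chi$ as in Lemma \ref{lem:tv}. That lemma and \eqref{eq:mult} give
\[
\|\hat D(\sigma-\sigma^v)\|_k^2\le\hat D^\top\chi/m\le C(H\beta^2/m+H\ell/m^2)\le C\xi^2 .
\]
With \eqref{eq:sig} and \eqref{eq:par}, these bounds give $\|\hat\nu\hat\sigma-\nu\sigma\|_k\le C\xi\le\eta w/\sqrt{2\LL}$ for large $C_2$. Hence, if $n^\circ$ attains $T^\pi(w)$, the allocation $(1+\eta)^2(\LL n^\circ+k)$ is feasible in Step 4. The total number of queries is thus at most $(1+\eta)^3\LL\,T^\pi(w)+C|k|$. Finally,
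\[
|k|\le SN+C_1H\sum_cm_c\le SN+C\Big(\frac{H^3W_1\LL}{\eta}+\frac{H^4W_2^2\LL\ell}{\eta^2N}\Big)\le CB .
\]

\noindent{\bf Proof of (c).} Because of the cap in Step 2, the last display always bounds the cost of Steps 1--3, up to a constant factor. If Step 4 is reached, then $\hat\sigma\le H$ and $|\hat D_c|\le C_1H$. So the allocation $2C_1H^3\LL\sum_c\hat D_c/w_c^2$ is feasible, and its total is at most $CH^4W_2^2\LL$. \qed

\section{Correctness and sample complexity of DR-SC}

\subsection{Proof of Theorem \ref{thm:pc}}

Condition on the output of \Search{} in round $i$. If $\pi\ne\pi^\star$, fix $c$ with $A^\pi(c)>0$. Stopping in this round requires $|\hat A(c)-A^\pi(c)|>(1+\eta)w_c$. By Proposition \ref{prop:est}(a) with $u=L_i$, this has probability at most $12e^{-L_i}\le2^{-i}\delta$. Summing over $i$ bounds the error probability by $\delta$. Almost sure termination follows from Theorem \ref{thm:main}. \qed

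\subsection{Cost of the search}

A call of \Est{} is \emph{good} if the event in Proposition \ref{prop:est}(b) occurs and the error bound in (a) holds with $u=\ell$ for all $c$. An interrupted call is judged by completing it for the analysis. Given the past, a call is good with probability at least $1-C|\X|^2e^{-\ell}$.

\begin{lemma}\label{lem:search}
Suppose all calls started by $\Search(\ell)$ are good. Unless it is interrupted, it returns within $C\eta^{-2}\Gamma\Lambda\ell$ queries. Its output satisfies $\pi=\pi^\star$ and $|\hat\Delta_c-\Delta_c|\le\eta\hat\Delta_c$ for all $c\notin\pi^\star$.
\end{lemma}

\begin{proof}
{\bf Invariant.} We show that at the start of each iteration,
\[
\|V^\star-V^\pi\|_\infty\le\varepsilon,\qquad \tfrac12(\Delta_x+\varepsilon)\le g(x)\le8(\Delta_x+\varepsilon)\quad\text{for all }x.
\]
This holds initially. If it holds at some iteration, then
\begin{equation}\label{eq:err}
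|\hat A(x)-A^\pi(x)|\le2w_x\le\frac{2\eta(\Delta_x+\varepsilon)}{5H}\le\frac{\Delta_x+\varepsilon}{20H}.
\end{equation}
Also $|A^\pi(x)+\Delta_x|\le\varepsilon$. So $|\hat A(x)|+2\varepsilon$ lies between $\frac{19}{20}(\Delta_x+\varepsilon)$ and $4(\Delta_x+\varepsilon)$. Since $\varepsilon$ at most halves and $\Delta_x+\varepsilon\le2H$, the bounds on $g$ persist.

By \eqref{eq:err}, the new policy $\pi'$ satisfies
\[
A^\pi(s,\pi'(s))\ge\max\{0,\ A^\pi(s,\pi^\star(s))-\varepsilon/(10H)\}\quad\text{for all }s.
\]
These advantages are nonnegative, so policy improvement gives
\[
V^{\pi'}(s)\ge Q^\pi(s,\pi'(s))\ge V^\star(s)-\gamma\varepsilon-\varepsilon/(10H).
\]
This proves the invariant.

{\bf Output.} If the procedure returns, then $|\hat\Delta_c+A^\pi(c)|\le2w_c\le\eta\hat\Delta_c$. All advantages outside $\pi$ are then negative, so $\pi=\pi^\star$ and the claim on $\hat\Delta$ holds.

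Once $\varepsilon<\Delta_{\min}$, we have $\pi=\pi^\star$, because $\Delta_{(s,\pi(s))}\le V^\star(s)-V^\pi(s)$. Then \eqref{eq:err} gives $2w_c\le0.8\eta\Delta_c$ and $-\hat A(c)\ge0.9\Delta_c$, so the procedure returns. Hence there are at most $CH\Lambda$ iterations.

{\bf Cost of an iteration.} We have $w_c\ge\eta(\Delta_c+\varepsilon)/(80H)$. If an optimal pair $(s,\pi^\star(s))$ lies outside $\pi$, charge it to the sub-optimal pair $(s,\pi(s))$, whose gap is at most $\varepsilon$. This shows that $W_j\le80HG_j/\eta$ for $j=1,2$.

To bound $T^\pi(w)$ we use the identity
\begin{equation}\label{eq:basis}
\nu_c^\pi=\sum_{y\notin\pi^\star}\nu^\pi_c(y)\,\nu_y^{\pi^\star}.
\end{equation}
To prove it, take any real reward vector $f$, and let $v$ be the value of $\pi^\star$ under $f$. Its residual $b^v$ vanishes on $\pi^\star$ and equals $(\nu_y^{\pi^\star})^\top f$ at $y\notin\pi^\star$. By \eqref{eq:shape}, $(\nu^\pi_c)^\top f=(\nu_c^\pi)^\top b^v$. As $f$ is arbitrary, \eqref{eq:basis} follows.

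Let $n^\circ$ attain $T_\circ$, and let $c=(s,a)\notin\pi$. By \eqref{eq:basis}, and then \eqref{eq:shape} with $v=V^\star$,
\[
\|\nu_c^\pi\sigma^{\pi^\star}\|_{n^\circ}\le(D_c^\pi)^\top\Delta=2V^\star(s)-Q^\pi(c)-V^\pi(s)\le\Delta_c+2\varepsilon .
\]
Let $n=n^\circ+H\sum_{c\notin\pi}D_c^\pi$, so that $\|D_c^\pi\|_n^2\le2$. Since $\|\sigma^\pi-\sigma^{\pi^\star}\|_\infty\le\varepsilon$, we get $\|\nu_c^\pi\sigma^\pi\|_n\le4(\Delta_c+\varepsilon)$. Rescaling $n$ gives
\[
T^\pi(w)\le CH^2\eta^{-2}(T_\circ+H^2K).
\]
Now $K\le HG_1$, and $T_\circ\le8T^*+16H^2G_1$ by Theorem \ref{thm:two}. By Proposition \ref{prop:est}(b), an iteration costs at most $C\eta^{-2}\ell\,\Gamma/H$ queries.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Call a round good if all the calls started in it are good. Round $i$ starts at most $2^i+2$ calls. So, given the past, it is bad with probability at most $p_i=C2^i|\X|^2e^{-\ell_i}$.

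\medskip\noindent{\bf Certification in a good round.} If \Search{} returns, Lemma \ref{lem:search} gives $\pi=\pi^\star$ and
\[
(1-4\eta)\Delta_c\le w_c\le\frac{1-3\eta}{1-\eta}\Delta_c<\frac{\Delta_c}{(1+\eta)^2}.
\]
Since $\ell_i\le\eta^2L_i$, we have $\hat A(c)\le-\Delta_c+\eta(1+\eta)w_c<-(1+\eta)w_c$. The algorithm therefore stops, so at most one certification takes place in a good round. Its cost is at most
\[
Y_i=(1+C\eta)L_iT_\circ+CSH^4\ell_i+\frac C\eta\Big(H^3G_1L_i+H^2G_2\sqrt{SL_i\ell_i}\Big).
\]
Note that $Y_i\le Y_{i+1}\le2Y_i$.

\medskip\noindent{\bf Certification in a bad round.} If \Search{} returns in round $i$, its last call had $1/w_c\le m_c\le2^i$ for all $c$. Its return condition then implies that the certification tolerances are also at least $2^{-i}$. By Proposition \ref{prop:est}(c), certification costs at most $C4^i|\X|^2H^4L_i/\eta$.

Choose $C_3$ so large that $p_i\le\eta/4$, and that $p_i$ times this cost is at most $2^{-i}L_i$. Certifications in bad rounds then cost at most $\sum_i2^{-i}L_i\le L+C\Lambda/\eta^2$ in expectation.

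\medskip\noindent{\bf Summing over rounds.} Let $i_0$ be the first index from which $2^i$ always exceeds the bound $C\eta^{-2}\Gamma\Lambda\ell_i$ of Lemma \ref{lem:search}. The allocation $4H^3\sum_cD_c/\Delta_c^2$ shows that $T_\circ\le8H^4G_2^2$. With Theorem \ref{thm:two}, this gives $\log\Gamma\le C\Lambda$. Hence $\ell_{i_0}\le C\Lambda$ and $2^{i_0}\le C\eta^{-2}\Gamma\Lambda^2$.

Any good round $i\ge i_0$ ends the algorithm. So round $i_0+j$ is reached with probability at most $(\eta/4)^j$, and
\begin{align*}
\EE[\tau]&\le2^{i_0+1}+Y_{i_0}+\sum_{j\ge1}(\eta/4)^j2^j(2^{i_0}+Y_{i_0})+L+C\Lambda/\eta^2\\
&\le(1+\eta)Y_{i_0}+L+C\eta^{-2}\Gamma\Lambda^2 .
\end{align*}
Finally, substitute $L_{i_0}\le L+C\Lambda/\eta^2$, the bound $T_\circ\le(1+C\eta)T^*+CH^2G_1/\eta$ from Theorem \ref{thm:two}, and $L\le HG_1L$. This gives the theorem. \qed

\subsection{Proof of Corollary \ref{cor:tight}}

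For the upper bound, insert $G_1\le2T^*/\kappa$ and $L\ge1$ in Theorem \ref{thm:main}. For the lower bound, combine Theorem \ref{thm:lb}(ii) with $\bar\tau\ge T^*L/2$, and note that $S\le G_2\sqrt{SL}$ on these families. \qed

\end{document}
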